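# REFERENCE-FREE SHAPE ON THE HILBERT SPHERE: A CLASSIFICATION OF STABLE TRANSLATION GROUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Euclidean shape analysis removes location with a group of translations. On finite-dimensional spheres, the isometry groups that could play this role were classified by Montgomery, Samelson and Borel. We prove a corresponding classification for the infinite-dimensional Hilbert sphere, the sample space of distributional trajectories. The only hypothesis is a stability condition at one scale: the elements within operator distance $1/4$ of the identity move some point densely over a neighborhood. We show that the strong closure of any such group is a full real, complex or quaternionic unitary group, possibly extended by automorphisms of the scalars. This covers every transitive group that is separable in operator norm. We also show that there are exactly five types of weak\*-closed transitive Lie algebras of bounded skew operators. Consequently, every shape distance obtained by quotienting out stable translations is a Procrustes distance with a closed form, and the Hilbert sphere has no group law with isometric left translations and uniformly continuous inversion.

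## 1 INTRODUCTION

Time series of probability densities become trajectories on the Hilbert sphere after a square-root transformation (Dai, 2022; Zhu & Müller, 2024). To compare their shapes, Anonymous (2026) introduced the product-spherical shape dissimilarity (PSSD). It is designed to discard location and size while keeping orientation, since the direction in which a distribution evolves is usually the signal. Its translations, however, depend on a reference point, and each is guaranteed to preserve shape only for trajectories with one particular center. A Euclidean translation preserves the shape of every trajectory. We ask which groups of isometries of the sphere can be used in this reference-free way, and what remains of a trajectory once they are quotiented out.

In finite dimensions, the answer is the classification of transitive actions on spheres (Montgomery & Samelson, 1943; Borel, 1949), which also underlies Berger's list of holonomy groups (Simons, 1962). Its proofs depend on compactness and on the topology of the sphere, whereas the Hilbert sphere is noncompact and contractible. The closest infinite-dimensional results assume additional structure. Kadison (1957) treats irreducible associative $C^*$-algebras, while Schue (1960), de la Harpe (1972) and Baranov & Strade (2002) treat Lie algebras that have an invariant inner product or consist of compact or finite-rank operators. Transitivity by isometries close to the identity has been studied for Banach spaces under the name micro-transitivity (Cabello Sánchez et al., 2020). There the question is which spaces admit it, rather than which groups realize it.

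Here we classify the groups, under a hypothesis weaker than micro-transitivity. We assume no Lie structure, no associative structure and no compact operators.

**Contributions.**

- We determine the strong closure of every stable group of isometries of the Hilbert sphere (Theorem 1). We know of no earlier infinite-dimensional Montgomery–Samelson–Borel theorem for general groups.
- We compute all the resulting shape distances, and show that no continuous dissimilarity invariant under stable translations keeps orientation (Theorem 2).
- We classify the weak\*-closed transitive Lie algebras of bounded skew operators (Theorem 3).
- We show that the group structures of $\mathcal S^1$ and $\mathcal S^3$ have no uniformly continuous analogue on the Hilbert sphere (Theorem 4).

## 2 Preliminary on Spherical Translations

Let $\mathcal H$ be a real Hilbert space, not necessarily separable, with unit sphere $\mathcal S$ and orthogonal group $O(\mathcal H)$. Write $\mathfrak{so}(\mathcal H)$ for the bounded skew operators. The norm $\|R-\mathrm{id}\|$ is the supremum of the distances by which $R$ moves points of $\mathcal S$. A short Euclidean translation moves no point far, and we ask for a weak form of this property.

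**Definition 1.** *For a subgroup $G\le O(\mathcal H)$, let $V_G=\{R\in G:\|R-\mathrm{id}\|\le1/4\}$. We call $G$ stable if, for some $x\in\mathcal S$, the closure of $V_Gx$ contains a neighborhood of $x$ in $\mathcal S$.*

For example, the plane rotation $\mathrm{Exp}(y\ominus x)$ of Zhu & Müller (2024) takes $x$ to $y$ and has distance $\|x-y\|$ from the identity, so these rotations generate a stable group. The next result gives further examples. All proofs are in the appendices.

**Proposition 1.** *A group $G\le O(\mathcal H)$ is stable in each of the following cases:*

1. *$G$ is transitive on $\mathcal S$ and separable in operator norm;*
2. *$G\supset\exp\mathfrak g$ for a norm-closed subspace $\mathfrak g\subset\mathfrak{so}(\mathcal H)$ with $\mathfrak gx=x^\perp$ for some $x\in\mathcal S$.*

*If $G$ is stable and $\dim\mathcal H\ge2$, then every orbit is dense, and there is $\delta>0$ such that $\overline{V_Gy}$ contains the open $\delta$-ball about $y$ for every $y\in\mathcal S$.*

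From now on, $\mathcal H$ is infinite-dimensional.

## 3 Reference-Free Shape Dissimilarity

A *scalar algebra* is a unital $*$-subalgebra $\mathbb F\subset B(\mathcal H)$ isomorphic to $\mathbb R$, $\mathbb C$ or $\mathbb H$. Let $\mathbb F^1$ be its group of unit elements and $\operatorname{Im}\mathbb F$ its skew part. Let $U_{\mathbb F}$ and $\mathfrak u_{\mathbb F}$ consist of the orthogonal and the skew operators commuting with $\mathbb F$. A bar over a group denotes its closure in $O(\mathcal H)$ for the strong operator topology.

**Theorem 1.** *If $G\le O(\mathcal H)$ is stable, then $\overline G=U_{\mathbb F}\,Q$ for a scalar algebra $\mathbb F$ and a compact group $Q$, where*

1. *$\mathbb F\cong\mathbb R$ and $Q$ is trivial; or*
2. *$\mathbb F\cong\mathbb C$ and $Q$ is trivial or generated by a complex conjugation; or*
3. *$\mathbb F\cong\mathbb H$ and $Q$ is a closed subgroup of $\mathbb F^1$.*

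*Conversely, all these groups are closed and stable.*

Thus a group that can stably move one point can approximately move any finite configuration to any other with the same $\mathbb F$-valued inner products.

### 3.1 Measure for Trajectories on the Hilbert Sphere

The *$\mathbb F$-Gram data* of a family $(x_i)$ are the numbers $\langle qx_i,x_j\rangle$ for $q\in\mathbb F$. Consider nonconstant continuous trajectories $f:[0,1]\to\mathcal S$ that have a unique Fréchet center $\bar f$ and avoid $-\bar f$. Let $F_f(u)$ be $\mathrm{Log}_{\bar f}f(u)$ divided by its $L^2$ norm. This removes size as in the PSSD.

**Definition 2.** *The shape distance associated with $G$ is given by*
$$D_G(f,g)^2=\inf_{R\in G}\Big\{\|\bar f-R\bar g\|^2+\int_0^1\|F_f(u)-RF_g(u)\|^2du\Big\}.$$

Write $E(T)=\int_{\mathbb F^1}qTq^{-1}dq$ for the $\mathbb F$-linear part of an operator $T$, and $\|\cdot\|_1$ for the trace norm. Define
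$$C_{f,g}v=\langle v,\bar f\rangle\bar g+\int_0^1\langle v,F_f(u)\rangle F_g(u)\,du .$$

**Theorem 2.** *Let $G$ be stable, with $\overline G=U_{\mathbb F}Q$.*

*(a) We have $D_G(f,g)^2=4-2\max_{q\in Q}\|E(qC_{f,g})\|_1$. It vanishes if and only if $(\bar f,F_f)$ and $(q\bar g,qF_g)$ have the same $\mathbb F$-Gram data for some $q\in Q$.*

*(b) Let $D$ be any dissimilarity such that $D(f,f)=0$, $D(f,Rg)=D(f,g)$ for all $R\in G$, and $D(f,\cdot)$ is continuous for uniform convergence. Then $D(f,g)=0$ whenever $f$ and $g$ have the same $\mathbb F$-Gram data.*

Two geodesic trajectories leaving $x$ at the same speed, in any two directions orthogonal to $\mathbb Fx$, have the same Gram data. By (b), no such dissimilarity separates them. At most three tangent dimensions at $x$ are exempt, so no choice of stable translations makes the PSSD reference-free.

### 3.2 Measure for Trajectories on Product Spheres

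On a product of $L$ Hilbert spheres, the PSSD translates the components separately and uses one common scale. Accordingly, normalize $(F_f^{(1)},\dots,F_f^{(L)})$ to have total $L^2$ norm one, and sum the expression in Definition 2 over the components.

**Corollary 1.** *If $G=G_1\times\dots\times G_L$, with each $G_l$ stable and $\overline{G_l}=U_{\mathbb F_l}Q_l$, then*
$$D_G(f,g)^2=2(L+1)-2\sum_{l=1}^L\max_{q\in Q_l}\|E_l(qC^{(l)}_{f,g})\|_1 .$$

## 4 Extensions of the Classification

### 4.1 Infinitesimal Translations

Theorem 1 is derived from the following result. The weak\* topology is the one given by duality with the trace class.

**Theorem 3.** *Let $\mathfrak g\subset\mathfrak{so}(\mathcal H)$ be a weak\*-closed Lie algebra with $\mathfrak gx=x^\perp$ for some $x\in\mathcal S$. Then $\mathfrak g=\mathfrak u_{\mathbb F}+\mathfrak m$ for a scalar algebra $\mathbb F$ and a Lie subalgebra $\mathfrak m\subset\operatorname{Im}\mathbb F$. That is, $\mathfrak g$ is one of*
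$$\mathfrak{so}(\mathcal H),\quad\mathfrak u(\mathcal H),\quad\mathfrak{sp}(\mathcal H),\quad\mathfrak{sp}(\mathcal H)\oplus\mathfrak u(1),\quad\mathfrak{sp}(\mathcal H)\oplus\mathfrak{sp}(1).$$

The proof first passes to an ultrapower, where an inner derivation attains its largest spectral value. The corresponding eigenspace supplies commuting copies of $\mathfrak{su}(2)$. If there are many, transitivity yields reflections in three mutually orthogonal subspaces. If there are few, we find an extremal element and obtain the reflections from finite-dimensional subalgebras. The reflections then turn the Lie bracket into an associative product, to which the double commutant theorem applies.

### 4.2 Group Laws on the Hilbert Sphere

A literal analogue of Euclidean translation would be a group law on $\mathcal S$ whose left translations are isometries, as on $\mathcal S^1$ and $\mathcal S^3$.

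**Theorem 4.** *No group law on $\mathcal S$ has both isometric left translations and uniformly continuous inversion.*

## 5 Examples

Table 1 compares Theorem 1 with the finite-dimensional list.

Table 1: Compact connected groups transitive on spheres, and their closed stable analogues.

| Finite dimension | Hilbert sphere | Shape distance |
|---|---|---|
| $SO(n)$ | $U_{\mathbb R}$ | real Procrustes |
| $U(n),\ SU(n)$ | $U_{\mathbb C}$ | complex Procrustes |
| $Sp(n),\ Sp(n)U(1),\ Sp(n)Sp(1)$ | $U_{\mathbb H}Q$ | quaternionic Procrustes |
| $G_2,\ Spin(7),\ Spin(9)$ | none | none |

**The closure is needed.** The unitary group of the CAR algebra, in an irreducible representation, is norm-separable and transitive by Kadison's theorem, hence stable. It is a proper subgroup of $U_{\mathbb C}$ and contains no nontrivial compact perturbation of the identity.

**Stability is needed.** On $L^2([0,1];\mathbb C)$, consider the warping operators $x\mapsto e^{i\theta}\sqrt{\gamma'}\,(x\circ\gamma)$, familiar from elastic shape analysis (Srivastava & Klassen, 2016). Here $\theta$ is real and measurable, and $\gamma$ is an absolutely continuous homeomorphism with $\gamma'>0$ almost everywhere. The orbit of the constant $1$ consists of the unit functions that are nonzero almost everywhere, so it is dense.

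These operators preserve $\int|x||y|$. For $x=\sqrt2\,1_{[0,1/2]}$, this quantity takes both zero and positive values on the unit vectors $y$ of any closed subspace of finite codimension. The closure of the group therefore contains no $U_{\mathbb F}$. The ultrapower of this example is exactly transitive, on a nonseparable sphere, and fails the conclusion for the same reason.

## 6 Conclusion

Up to strong closure, stable translation groups of the Hilbert sphere are real, complex or quaternionic, and quotienting by any of them removes nearly all orientation. A continuous method that keeps orientation must therefore give up either stability or invariance under a group of translations. We have not determined whether exact transitivity alone suffices in Theorem 1 when $\mathcal H$ is separable, or whether continuity of inversion suffices in Theorem 4.

## A Appendix Summary

- Appendix B collects the standard results that we use.
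- Appendix C classifies uniformly transitive Lie algebras.
- Appendix D proves Proposition 1, Theorems 1–4 and Corollary 1.

## B Standard Tools

Besides the finite-dimensional theory of compact Lie algebras, we use the following.

**(T1) Irreducible algebras.** The commutant of an irreducible $*$-algebra on $\mathcal H$ is a scalar algebra $\mathbb F$. Its weak\* closure is the algebra $B_{\mathbb F}(\mathcal H)$ of all $\mathbb F$-linear operators, which has no nontrivial weak\*-closed two-sided ideal.

**(T2) The classical groups.** Finite families with equal $\mathbb F$-Gram data are related by an element of $U_{\mathbb F}$, which can be taken to be the exponential of a finite-rank element of $\mathfrak u_{\mathbb F}$. Such exponentials are therefore strongly dense in $U_{\mathbb F}$. The finite-rank elements of $\mathfrak u_{\mathbb F}$ have commutant $\mathbb F$.

A weak\*-closed ideal of $\mathfrak u_{\mathbb F}$ that is not contained in $\mathbb F$ equals $\mathfrak u_{\mathbb F}$. Indeed, it contains a nonzero bracket with a finite-rank element. It then contains the simple algebra $\mathfrak{so}(n)$, $\mathfrak{su}(n)$ or $\mathfrak{sp}(n)$ of every sufficiently large finite-dimensional $\mathbb F$-subspace, and these have dense union.

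**(T3) Spectra** (Sinclair, 1971; Arveson, 1974). Let $h$ be a bounded self-adjoint operator, and let $Z$ be a norm-closed complex space of operators invariant under $\operatorname{ad}h$. The spectrum of $\operatorname{ad}h|_Z$ is real and consists of approximate eigenvalues, and the spectral radius equals the norm. The spectrum lies in $[-d,d]$ if and only if
$$\int\varphi(t)e^{ith}Be^{-ith}dt=0$$
for all $B\in Z$ and all $\varphi\in L^1$ whose Fourier transform has compact support outside $[-d,d]$.

**(T4) Bernstein's inequality.** An operator-valued entire function of exponential type at most $\tau$ that is bounded by $N$ on $\mathbb R$ has derivative bounded by $\tau N$ on $\mathbb R$.

**(T5) Extremal elements** (Cohen et al., 2001, building on work of Zelmanov and Kostrikin). An element $u$ of a complex Lie algebra $\mathfrak l$ is *extremal* if $[u,[u,\mathfrak l]]\subset\mathbb Cu$. Finitely many extremal elements generate a finite-dimensional subalgebra.

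**(T6) Ultrapowers.** Fix a free ultrafilter on $\mathbb N$. The ultrapower $\mathcal H^\sharp$ contains $\mathcal H$, and the orthogonal projection $P$ onto $\mathcal H$ takes a sequence to its weak ultralimit. Bounded sequences of operators act on $\mathcal H^\sharp$, and we identify an operator with its constant sequence.

For a group $G$, let $G^\sharp$ be the group of operators given by sequences in $G$. For a weak\*-closed Lie algebra $\mathfrak g$, let $\mathfrak g^\sharp$ be the weak\* closure of the operators given by bounded sequences in $\mathfrak g$. It is a Lie algebra, and $PA|_{\mathcal H}\in\mathfrak g$ for every $A\in\mathfrak g^\sharp$.

## C Uniformly Transitive Lie Algebras

Call a weak\*-closed Lie algebra $\mathfrak g\subset\mathfrak{so}(\mathcal H)$ *uniformly transitive* if there is $c>0$ such that
$$\text{for all orthonormal }x,y,\text{ some }A\in\mathfrak g\text{ has }\|A\|\le1\text{ and }\langle Ax,y\rangle\ge c.\tag{1}$$
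Such an algebra is irreducible and infinite-dimensional, and $\mathfrak g^\sharp$ also satisfies (1). Call $\mathfrak g$ *classical* if it has the form in Theorem 3.

**Proposition 2.** *Every uniformly transitive Lie algebra is classical.*

Throughout this appendix, $\mathfrak g$ is uniformly transitive.

### C.1 Three reflections suffice

We say that $\mathfrak g$ *has three reflections* if there are nonzero mutually orthogonal projections $P_1,P_2,P_3$ such that each $\sigma_i=\mathrm{id}-2P_i$ normalizes $\mathfrak g$. The next argument adapts the coordinatization of root-graded Lie algebras (Berman & Moody, 1992).

**Lemma 1.** *If $\mathfrak g$ has three reflections, then it is classical.*

*Proof.* Replacing $\sigma_3$ by $-\sigma_1\sigma_2$, we may assume $P_1+P_2+P_3=\mathrm{id}$. For $i\ne j$, put $X_{ij}=P_i\mathfrak gP_j$. The part of $A\in\mathfrak g$ that is odd under conjugation by both $\sigma_i$ and $\sigma_j$ is $P_iAP_j+P_jAP_i$. Hence
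$$X_{ij}=\{T=P_iTP_j:\ T-T^*\in\mathfrak g\}.$$
This space is weak\*-closed, and $X_{ij}^*=X_{ji}$. By (1), $X_{ij}x$ is dense in $P_i\mathcal H$ whenever $P_jx\ne0$. For distinct $i,j,k$, $T\in X_{ij}$ and $S\in X_{jk}$, we have $[T-T^*,S-S^*]=TS-(TS)^*$. Therefore
$$X_{ij}X_{jk}\subset X_{ik}.\tag{2}$$

The $X_{ij}$ generate an irreducible $*$-algebra, with weak\* closure $B_{\mathbb F}(\mathcal H)$, and each $P_i\mathcal H$ is $\mathbb F$-invariant. Consider the products $X_{i_0i_1}\cdots X_{i_{m-1}i_m}$ along walks that visit all three indices. They span a nonzero ideal of the generated algebra, so their span is weak\*-dense by (T1).

If $i_0\ne i_m$, such a product lies in $X_{i_0i_m}$. For $m=2$ this is (2). For $m\ge3$, we use (2) to shorten the walk while still visiting all three indices. Choose consecutive distinct indices $a,b,c$. If $b$ occurs elsewhere, delete this $b$. Otherwise, after reversing the walk if necessary, $a$ has a predecessor, which must be $c$. If $a$ occurs elsewhere, delete this $a$. The only remaining walk is $c,a,b,c$, whose endpoints agree.

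It follows that $X_{ij}=P_iB_{\mathbb F}(\mathcal H)P_j$. In an $\mathbb F$-orthonormal basis adapted to the three blocks, $\mathfrak g$ therefore contains the matrices $qe_{ab}-\bar qe_{ba}$ for $a,b$ in different blocks. Taking brackets gives them for all $a\ne b$. For imaginary $q$,
$$[e_{ab}-e_{ba},\,q(e_{ab}+e_{ba})]=2q(e_{aa}-e_{bb}),$$
which tends weak\* to $2qe_{aa}$ as $b$ runs through distinct indices. Thus $\mathfrak g\supset\mathfrak u_{\mathbb F}$.

Finally, suppose $A\in\mathfrak g$ and $E(A)=0$. The off-diagonal blocks of $A$ are $\mathbb F$-linear, so they vanish. The same applies to $[A,T-T^*]$ for $T\in X_{ij}$. This bracket is also off-diagonal, hence zero. So $A$ commutes with every $X_{ij}$ and lies in $\operatorname{Im}\mathbb F$. Applying this to $A-E(A)$ for general $A\in\mathfrak g$ completes the proof. □

### C.2 Weights and tripotents

Let $\mathfrak l=\mathfrak g+i\mathfrak g$, acting on the complexification $\mathcal H_{\mathbb C}$. It is weak\*-closed and closed under adjoints, and its skew-adjoint part is $\mathfrak g$. Commuting elements $h_1,\dots,h_n\in i\mathfrak g$ with finite spectra split $\mathcal H_{\mathbb C}$ and $\mathfrak l$ into joint eigenspaces $\mathcal H_\mu$ and $\mathfrak l_a$. The indices of the nonzero eigenspaces are called *weights*.

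**Lemma 2.** *If $\mu,\nu$ are weights of $\mathcal H_{\mathbb C}$, then $\nu-\mu$ or $\nu+\mu$ is a weight of $\mathfrak l$. If $\nu\ne\pm\mu$, then $\dim\mathcal H_\nu\le\dim\mathfrak l_{\nu-\mu}+\dim\mathfrak l_{\nu+\mu}$.*

*Proof.* Since $0$ is a weight of $\mathfrak l$, assume $\nu\ne\pm\mu$. Choose $v\in\mathcal H_\mu$ with $x=v+\bar v\ne0$, noting that $\bar v\in\mathcal H_{-\mu}$. Suppose $w\in\mathcal H_\nu$ is orthogonal to $\mathfrak l_{\nu-\mu}v+\mathfrak l_{\nu+\mu}\bar v$. Its real and imaginary parts are then orthogonal to both $x$ and $\mathfrak gx$, so $w=0$ by (1). □

A *tripotent* is a nonzero $u\in\mathfrak l$ with $[h_u,u]=2u$, where $h_u=[u,u^*]$. The elements $u-u^*$, $i(u+u^*)$ and $ih_u$ span a copy of $\mathfrak{su}(2)$ in $\mathfrak g$, which integrates to a representation of $SU(2)$. In particular, $h_u$ has finite integer spectrum. Moreover, the Weyl element $\exp(\frac\pi2(u-u^*))$ sends $h_u$ to $-h_u$ and fixes everything that commutes with $u$ and $u^*$. Two tripotents are *orthogonal* if their copies of $\mathfrak{su}(2)$ commute.

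We shall use the following criterion, which is obtained by taking $\sigma_j=\exp(i\pi h_{u_j})$.

**(R)** If three orthogonal tripotents have all their weights on $\mathcal H_{\mathbb C}$ in $\{\mu:\sum_j|\mu_j|\le1\}$, then $\mathfrak g$ has three reflections.

In the next two lemmas, suppose that $h_0\in i\mathfrak g$ satisfies
$$\operatorname{spec}(\operatorname{ad}h_0|_{\mathfrak l})\subset[-2,2],\qquad J:=\{B\in\mathfrak l:[h_0,B]=2B\}\ne0.\tag{3}$$
Put $N=\|h_0\|$. Then $[J,J]=0$, and $J$ is closed under the triple product $\{X,Y,Z\}=[[X,Y^*],Z]$, which is symmetric in $X$ and $Z$. We first build a functional calculus modeled on that of Jordan triples (Kaup, 1983).

**Lemma 3.** *Let $J'\subset J$ be a weak\*-closed subspace closed under the triple product, and let $0\ne B\in J'$. Either $B$ is a positive multiple of a tripotent, or $J'$ contains two orthogonal tripotents.*

*Proof.* **Part I: powers of $B$.** Put $h=[B,B^*]$, $D=\operatorname{ad}h$, $B_k=D^kB$ and $T_{k,l}=[B_k,B_l^*]$. Then $DT_{k,l}=T_{k+1,l}-T_{k,l+1}$. We claim that $T_{k,l}=T_n$ depends only on $n=k+l$, and that $DT_n=0$.

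Suppose the first assertion holds for $n$. Then $T_n$ is self-adjoint, and $[T_n,B]=\{B_n,B,B\}=B_{n+1}$. Consequently,
$$-DT_n=[T_n,[B,B^*]]=T_{n+1,0}-T_{0,n+1}=(n+1)DT_n .$$
So $DT_n=0$, which gives the first assertion for $n+1$. This proves the claim, and with it
$$\{B_k,B_l,B_m\}=D^m[T_{k+l},B]=B_{k+l+m+1}.\tag{4}$$

**Part II: a norm estimate.** Let $Z$ be the norm-closed span of the $B_k$. Let $\Sigma$ be the spectrum of $D|_Z$ and $r$ its spectral radius. For $\Delta=\operatorname{ad}(B+B^*)$, Part I gives
$$\Delta h_0=-2(B-B^*),\qquad\Delta^2(B_k-B_k^*)=2(B_{k+1}-B_{k+1}^*).\tag{5}$$
Thus $s\mapsto e^{is\Delta}h_0$ has exponential type at most $\sqrt{2r}$, and it is bounded by $N$ on $\mathbb R$. Conjugation by $e^{i\pi h_0/4}$ takes $B-B^*$ to $i(B+B^*)$, so $\|B\|\le\|B-B^*\|$. By (T4),
$$\|B\|\le N\sqrt{r/2}.\tag{6}$$

**Part III: the calculus.** For a polynomial $p$, put $C=p(D)B$. By (4), $\operatorname{ad}[C,C^*]$ acts on $Z$ as $Dp(D)\bar p(D)$. Applying (6) to $C$ gives
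$$\|p(D)B\|\le N\max_{t\in\Sigma}\sqrt{|t|/2}\,|p(t)|.$$
Hence $\sqrt{|t|/2}\,p(t)\mapsto p(D)B$ extends to a bounded linear map $\Phi:C_0(\Sigma\setminus\{0\})\to J'$. Extend it weak\*-continuously to the bidual, which contains the bounded Borel functions. Part I and separate weak\* continuity give
$$[\Phi(ac),\Phi(b)^*]=[\Phi(a),\Phi(b\bar c)^*],\qquad\{\Phi(a),\Phi(b),\Phi(c)\}=2\Phi(\operatorname{sgn}(t)\,a\bar bc).$$

If $S\subset(-\infty,0)$, then $u=\Phi(1_S)$ satisfies $\{u,u,u\}=-2u$. Formula (5), applied to $u$, shows that $(\operatorname{ad}(u+u^*))^2$ multiplies $u-u^*$ by $-4$. So $u=0$ by (T3). Every nonzero $\Phi(1_S)$ is therefore a tripotent, and disjoint sets give orthogonal tripotents.

If no two disjoint sets have nonzero values, repeated bisection shows that the weak\* countably additive measure $S\mapsto\Phi(1_S)$ is concentrated at one point. Then $B=\Phi(\sqrt{|t|/2})$ is a positive multiple of a tripotent. □

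**Lemma 4.** *Under (3), either $\mathfrak g$ has three reflections, or $\mathfrak l$ has a finite-dimensional simple $*$-ideal $\mathfrak s$ with $[h_0,\mathfrak s]\ne0$.*

*Proof.* By Lemma 3, $J$ contains a tripotent. Let $u_1,\dots,u_n\in J$ be mutually orthogonal tripotents, and put $h_j=h_{u_j}$. The element $z=h_0-\sum_{j\ge1}h_j$ commutes with all $u_j$ and $u_j^*$. The Weyl elements fix $z$ and change the signs of the $h_j$ independently. If $a$ is a weight of $\mathfrak l$ and $t\in\operatorname{spec}(\operatorname{ad}z|_{\mathfrak l_a})$, then all the numbers $t+\sum_j\pm a_j$ lie in the spectrum of $\operatorname{ad}h_0$. The same reasoning applies to the weights $\mu$ of $\mathcal H_{\mathbb C}$. Thus
$$|t|+\sum_j|a_j|\le2,\qquad\sum_j|\mu_j|\le N.\tag{7}$$

**Part I: many tripotents.** Suppose we can take $n\ge N+3$. Choose a weight $\nu$ of $\mathcal H_{\mathbb C}$ whose support $I$ has maximal size, so that $|I|\le N$. By Lemma 2 and (7), every weight $\mu$ is within $\ell^1$ distance $2$ of $\nu$ or $-\nu$. If $\sum_{j\notin I}|\mu_j|\ge2$, then $\mu$ agrees with $\nu$ or $-\nu$ on $I$ and has larger support, which is impossible. Any three indices outside $I$ therefore satisfy (R).

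**Part II: few tripotents.** Otherwise, take $n$ maximal and put $u=u_1$. Let $J_u$ be the eigenspace of $\operatorname{ad}h_u$ on $\mathfrak l$ for the eigenvalue $2$. By (7) and (T3), it commutes with $z$ and with $h_j$ for $j>1$, so it lies in $J$. It also commutes with $u_j^*$ for $j>1$, again by (7). By maximality, $J_u$ contains no two orthogonal tripotents. Lemma 3 then gives $\{X,X,X\}=\lambda(X)X$, with $\lambda(X)$ a scalar, for all nonzero $X\in J_u$.

Take $X=u+\zeta B$ with $B\in J_u$, and let $\zeta\to0$ in $\mathbb C$. Then $\lambda(X)\to2$, and comparing first-order terms gives
$$2\zeta B+\bar\zeta\{u,B,u\}\in\mathbb Cu\qquad\text{for all }\zeta\in\mathbb C.$$
Hence $J_u=\mathbb Cu$.

Call a tripotent $v$ *long* if $\operatorname{ad}h_v$ has spectrum in $[-2,2]$ on $\mathfrak l$ and its $2$-eigenspace is $\mathbb Cv$. We have shown that $u$ is long. A long tripotent is extremal, and it has the following property.

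**(E)** Every eigenvector of $\operatorname{ad}h_v$ in $\mathfrak l$ with nonzero eigenvalue is a linear combination of extremal elements.

By taking adjoints, it suffices to check the eigenvalue $1$. Such an eigenvector $X$ equals $[Y,v]$, where $Y=[X,v^*]$ has eigenvalue $-1$. The curve $e^{s\operatorname{ad}Y}v$ is polynomial in $s$ and consists of extremal elements. Its linear coefficient $X$ therefore lies in their span.

**Part III: finite-dimensional subalgebras.** Consider the directed family of algebras $\mathfrak k$ generated by finite, adjoint-closed sets of extremal elements containing $u$. Each is finite-dimensional by (T5). Each is also reductive with compact real form $\mathfrak k\cap\mathfrak g$, because the adjoint action of this real form preserves the operator norm.

Let $\mathfrak s(\mathfrak k)$ be the ideal of $\mathfrak k$ generated by $u$. It is simple, since $u\in[\mathfrak k,\mathfrak k]$ and the components of $u$ in the simple factors all belong to $J_u$. These ideals increase with $\mathfrak k$. Any long tripotent $v\in\mathfrak s(\mathfrak k)$ is a long root vector there: it spans the highest root space for a positive system making $h_v$ dominant. By (E), every eigenvector of $\operatorname{ad}h_v$ with nonzero eigenvalue lies in some larger $\mathfrak k'$, and hence in its ideal $\mathfrak s(\mathfrak k')$.

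If the dimensions of the $\mathfrak s(\mathfrak k)$ are bounded, there is a largest one, $\mathfrak s$. The set $\{Y\in\mathfrak s:[Y,\mathfrak l]\subset\mathfrak s\}$ is an ideal of $\mathfrak s$ containing $h_u$, so it equals $\mathfrak s$. Thus $\mathfrak s$ is an ideal of $\mathfrak l$. Since $[h_0,u]\ne0$, the second alternative holds.

**Part IV: unbounded dimension.** In the remaining case, some $\mathfrak s(\mathfrak k)$ has rank at least $14$, and so has type $A$, $B$, $C$ or $D$. In standard coordinates, take the seven long roots $\epsilon_{2j-1}-\epsilon_{2j}$, or $2\epsilon_j$ in type $C$. They give mutually orthogonal tripotents $v_1,\dots,v_7$ that are Weyl conjugate to $u$, hence long. The Weyl group realizes all signed permutations of the $h_{v_j}$. Weights now refer to these seven elements.

We claim that every weight of $\mathfrak l$ has at most two nonzero entries. By Part III, a nonzero weight occurs in some larger $\mathfrak s(\mathfrak k')$, again of type $A$, $B$, $C$ or $D$. For a Cartan subalgebra containing the $h_{v_j}$, the $v_j$ belong to mutually orthogonal long roots. Two such roots use disjoint coordinates, except that in types $B$ and $D$ they may use the same pair.

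The exception means that $h_{v_i}h_{v_j}\ne0$ in the defining representation. By permutation symmetry it would hold for all pairs, putting seven orthogonal roots in a plane. So the seven roots use disjoint coordinates. Any root uses at most two coordinates, which proves the claim.

Now let $\mu$ be a weight of $\mathcal H_{\mathbb C}$ with $k$ nonzero entries. If $2\le k\le5$, obtain another weight $\nu$ by moving two of them into zero positions. If $k\ge6$, obtain $\nu$ by changing the signs of three of them. In either case, both $\nu+\mu$ and $\nu-\mu$ have at least three nonzero entries, contradicting Lemma 2.

Hence $k\le1$. If $(m,0,\dots,0)$ is a weight, so is $(0,m,0,\dots,0)$, and one of $(\pm m,m,0,\dots,0)$ is a weight of $\mathfrak l$. Since $v_1$ is long and commutes with $h_{v_2}$, this forces $|m|\le1$. Thus (R) applies. □

**Lemma 5.** *A nonzero finite-dimensional semisimple $*$-ideal of $\mathfrak l$ has rank one.*

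*Proof.* Take weights for a basis of coroots of the ideal. The weight spaces of $\mathfrak l$ for nonzero weights lie in the ideal, so they are finite-dimensional. There are only finitely many weights of $\mathcal H_{\mathbb C}$, so some $\mathcal H_\nu$ is infinite-dimensional. By Lemma 2, the only weights are $\pm\nu$. The ideal acts faithfully, so its rank is one. □

### C.3 Proof of Proposition 2

**Part I: in an ultrapower.** Since $\mathfrak g$ is irreducible, its center is finite-dimensional. Choose a noncentral $h_0\in i\mathfrak g$, scaled so that $\|\operatorname{ad}h_0|_{\mathfrak l}\|=2$. Taking adjoints shows that the spectrum is symmetric, so $2$ is an approximate eigenvalue by (T3). It becomes an eigenvalue for $\mathfrak g^\sharp$. The integral condition in (T3) passes to ultrapowers and to weak\* closures. Hence (3) holds for $\mathfrak g^\sharp$.

By Lemmas 1 and 4, either $\mathfrak g^\sharp$ is classical or it has a finite-dimensional compact simple ideal. In the second case, it is the direct sum of this ideal and its centralizer. The centralizer is infinite-dimensional, so it contains a noncentral element. Repeat the construction with that element.

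The old ideal remains an ideal of $\mathfrak g^{\sharp\sharp}$, because it is finite-dimensional. If Lemma 4 again produced a simple ideal, it would not commute with the chosen element, and so would differ from the old one. Their sum would contradict Lemma 5. Thus $\mathfrak g^\sharp$ or $\mathfrak g^{\sharp\sharp}$ is classical.

**Part II: descent.** It remains to show that $\mathfrak g$ is classical whenever $\mathfrak g^\sharp$ is. Let $\mathbb F'$ be the scalar algebra of $\mathfrak g^\sharp$. Choose unit vectors $x,y\in\mathcal H$ with $y\perp\mathbb F'x$, and a finite-rank element of $\mathfrak u_{\mathbb F'}$ taking $x$ to $y$. Its compression is a nonzero finite-rank element $A\in\mathfrak g$.

By irreducibility, $A$ is noncentral. Since $\operatorname{ad}A$ is diagonalizable with finite spectrum, a multiple $h_0$ of $iA$ satisfies (3) in $\mathfrak l$ itself. A simple ideal $\mathfrak s$ as in Lemma 4 would contain nonzero finite-rank operators, and hence would consist of them. Then $\mathfrak s\mathcal H_{\mathbb C}$ would be a nonzero finite-dimensional invariant subspace, which is impossible. So $\mathfrak g$ has three reflections, and Lemma 1 applies. □

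## D Proofs of Main Results

*Proof of Proposition 1.* In case 1, countably many translates of $W=\{R\in G:\|R-\mathrm{id}\|\le1/8\}$ cover $G$. By Baire's theorem, $\overline{Wx}$ has an interior point of the form $Rx$ with $R\in W$. Since $R^{-1}W\subset V_G$, the group is stable.

In case 2, the open mapping theorem gives $M$ such that each $w\perp x$ equals $Ax$ for some $A\in\mathfrak g$ with $\|A\|\le M\|w\|$. If $y\in\mathcal S$ and $r=\|y-x\|$, the choice $w=y-\langle y,x\rangle x$ gives
$$\|e^{-A}y-x\|\le(1+M^2)r^2/2 .$$
For small $r$, iteration yields $e^{A_1}\cdots e^{A_n}x\to y$ with $\sum_j\|A_j\|\le2Mr\le1/4$.

For the last assertion, note that $V_G$ is invariant under conjugation in $G$ and consists of isometries. A radius $\delta$ that works at $x$ therefore works at every point of $\overline{Gx}$. This set is then open and closed, so it equals $\mathcal S$. □

*Proof of Theorem 3.* By the open mapping theorem, (1) holds at the given $x$ for some $c>0$. By conjugation, it holds on the orbit of $x$ under the group generated by $\exp\mathfrak g$. This orbit is dense by Proposition 1, so (1) holds everywhere with constant $c/2$. Apply Proposition 2. □

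*Proof of Theorem 1.* **Part I: finding the scalars.** Let $\mathfrak g$ be the weak\*-closed Lie algebra generated by the operators $A=\log R$, $R\in V_G$. These satisfy $\|A\|<1/3$, and the logarithmic series gives
$$\|Ax-(Rx-x)\|\le\tfrac14\|Rx-x\|.$$
Fix $0<\theta<\min(\delta,1)$, with $\delta$ as in Proposition 1. Given orthonormal $x,y$, choose $R\in V_G$ with $Rx$ within $\theta/10$ of $x\cos\theta+y\sin\theta$. Then $\langle Ax,y\rangle\ge\theta/4$. So $\mathfrak g$ is uniformly transitive, and $\mathfrak g=\mathfrak u_{\mathbb F}+\mathfrak m$ by Proposition 2.

The group $G$ normalizes $\mathfrak g$. It therefore normalizes the commutant of the finite-rank elements of $\mathfrak g$, which is $\mathbb F$. We record two consequences.

(a) *A weak\*-closed real space of operators normalized by $G$ is invariant under $\operatorname{ad}\mathfrak u_{\mathbb F}$.* Indeed, for $R\in V_G$, the operator $\operatorname{ad}\log R=\log\operatorname{Ad}R$ is a convergent series in $\operatorname{Ad}R-\mathrm{id}$.

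(b) *If this space is finite-dimensional, it lies in $\mathbb F$.* Its annihilator in $\mathfrak u_{\mathbb F}$ is a weak\*-closed ideal of finite codimension, so it is all of $\mathfrak u_{\mathbb F}$ by (T2).

We must still show that $\overline G\supset U_{\mathbb F}$, since $G$ need not contain the one-parameter groups $e^{t\log R}$.

**Part II: reduction to an ultrapower.** The group $G^\sharp$ is stable. Let $\mathbb F'$ be its scalar algebra from Part I. Applying (b) to $G^\sharp$ gives $\mathbb F\subset\mathbb F'$, and applying it to $G$ gives $P\mathbb F'|_{\mathcal H}\subset\mathbb F$.

Thus each $U\in U_{\mathbb F}$ preserves the $\mathbb F'$-Gram data of finite subsets of $\mathcal H$. If $\overline{G^\sharp}\supset U_{\mathbb F'}$, then by (T2), $U$ is approximated on each such subset by elements of $G^\sharp$, and hence by elements of $G$. So it suffices to prove the inclusion for $G^\sharp$.

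Scalar algebras have dimension at most four. After replacing $G$ by an iterated ultrapower, we may therefore assume $\mathbb F'=\mathbb F$.

**Part III: a one-parameter subgroup.** We use the commutator contraction argument of Frobenius and Zassenhaus. For $R\in V_G$, put $R'=\exp E(\log R)\in U_{\mathbb F}$. Then $R'\in\mathbb F^1R$ and $\|R'-\mathrm{id}\|\le1/4$. The logarithms of the $R'$ generate $\mathfrak u_{\mathbb F}$, so the $R'$ have commutant $\mathbb F$. Choose one of them, $k_0$, outside $\mathbb F$.

Suppose $k_n\in(U_{\mathbb F}\cap\mathbb F^1G)\setminus\mathbb F$ and $\|k_n-\mathrm{id}\|\le1/4$. Choose $R'$ not commuting with $k_n$, and put $k_{n+1}=R'k_nR'^{-1}k_n^{-1}$. Then
$$\|k_{n+1}-\mathrm{id}\|\le2\|R'-\mathrm{id}\|\,\|k_n-\mathrm{id}\|\le\tfrac12\|k_n-\mathrm{id}\|.$$
Also $k_{n+1}\notin\mathbb F$. Otherwise $R'^mk_nR'^{-m}=k_{n+1}^mk_n$ for all $m$. Every power of $k_{n+1}$ would then lie within $1/2$ of the identity, forcing $k_{n+1}=\mathrm{id}$.

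Write $\log k_n=z_n+a_nA_n$, where $z_n$ is a nearest point of $\mathbb F$, $a_n>0$ and $\|A_n\|=1$. We may take $z_n\in\mathbb F\cap\mathfrak u_{\mathbb F}$, by applying the contractive projection $T\mapsto E(T-T^*)/2$. Then $a_n\to0$, and $A=(A_n)$ is an $\mathbb F$-linear skew operator on $\mathcal H^\sharp$ at distance one from $\mathbb F$. The powers $k_n^{\lfloor t/a_n\rfloor}$, together with compactness of $\mathbb F^1$, show that $e^{tA}\in\mathbb F^1G^\sharp$ for every real $t$.

For the closed group $K=\mathbb F^1\overline{G^\sharp}$, put
$$\mathfrak a=\{B\in\mathfrak u_{\mathbb F}(\mathcal H^\sharp):e^{tB}\in K\text{ for all }t\}.$$
This is a real linear space by the Lie product formula. Its unit ball is convex and strongly closed, hence weak\*-closed. So $\mathfrak a$ is weak\*-closed by the Krein–Šmulian theorem. By (a), it is an ideal, and it contains $A\notin\mathbb F$. Now (T2) gives $K\supset U_{\mathbb F}(\mathcal H^\sharp)$.

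**Part IV: removing the scalars.** Let $U\in U_{\mathbb F}(\mathcal H^\sharp)$ differ from the identity by an operator of finite rank, and choose $q\in\mathbb F^1$ with $qU\in\overline{G^\sharp}$. Choose $W_n\in U_{\mathbb F}(\mathcal H^\sharp)$ moving the range of $U-\mathrm{id}$ to mutually orthogonal subspaces, so that $W_nUW_n^{-1}\to\mathrm{id}$ strongly. Choose $q_n\in\mathbb F^1$ with $q_nW_n\in\overline{G^\sharp}$, and pass to a subsequence along which $q_n\to r$.

Conjugating $qU$ by $q_nW_n$ and taking the limit gives $rqr^{-1}\in\overline{G^\sharp}$. Conjugating this by $(q_nW_n)^{-1}$ and taking the limit gives $q\in\overline{G^\sharp}$. Hence $U\in\overline{G^\sharp}$. Such $U$ are dense, so Part II gives $\overline G\supset U_{\mathbb F}$ for the original group.

Finally, $\overline G$ acts on $\mathbb F$ by automorphisms, with kernel $U_{\mathbb F}$. The algebra $\mathbb R$ has no nontrivial automorphism, $\mathbb C$ has only conjugation, and all automorphisms of $\mathbb H$ are inner. This gives the stated list, with $Q=\overline G\cap\mathbb F^1$ in the quaternionic case. The listed groups are closed because $Q$ is compact. They are stable by Proposition 1, since $\mathfrak u_{\mathbb F}x=x^\perp$. □

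*Proof of Theorem 2 and Corollary 1.* Suppose two continuous families indexed by a compact set have equal $\mathbb F$-Gram data. Applying (T2) on finer and finer finite nets shows that one is a uniform limit of $U_{\mathbb F}$-images of the other. By Theorem 1, it is also a uniform limit of $G$-images. This proves (b).

For (a), the expression in Definition 2 equals $4-2\operatorname{tr}(RC_{f,g})$ and is strongly continuous in $R$. We may therefore take $R=Uq$, with $U\in U_{\mathbb F}$ and $q\in Q$. Since $U$ commutes with $\mathbb F$, the singular value decomposition over $\mathbb F$ and (T2) give
$$\sup_U\operatorname{tr}(UqC_{f,g})=\sup_U\operatorname{tr}\big(UE(qC_{f,g})\big)=\|E(qC_{f,g})\|_1 .$$
The maximum over $Q$ is attained by compactness.

If $D_G(f,g)=0$, then for a maximizing $q$, the pair $(\bar f,F_f)$ is an $L^2$ limit of $U_{\mathbb F}$-images of $(q\bar g,qF_g)$. Their Gram data agree almost everywhere, and hence everywhere by continuity. The converse follows from the first paragraph.

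On a product, the infimum separates over the components. Before subtracting the trace terms, the squared norms sum to $2(L+1)$, which gives Corollary 1. □

*Proof of Theorem 4.* Suppose such a group law exists, with identity $e$. Its left translations $L_k$ preserve inner products, so they extend to a subgroup $G\le O(\mathcal H)$. Left invariance gives
$$\|(kx)^{-1}-x^{-1}\|=\|k^{-1}-e\|=\|k-e\|.$$
By uniform continuity of inversion, there is $\delta>0$ such that $\|k-e\|<\delta$ implies $\|L_k-\mathrm{id}\|\le1/4$. Hence $G$ is stable. Taking strong limits also shows that every element of $\overline G$ fixing $e$ is within $1/4$ of the identity.

By Theorem 1, however, $\overline G$ contains the operator equal to $\mathrm{id}$ on $\mathbb Fe$ and to $-\mathrm{id}$ on its orthogonal complement. This operator fixes $e$ and has distance $2$ from the identity, a contradiction. □
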